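# The price of ignoring imperfect interventions in multi-machine preventive maintenance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost by scheduling maintenance with the Whittle index for perfect interventions when interventions are in fact imperfect. Machines start new, wear at constant speeds, and have arbitrary increasing convex operating costs and fixed intervention costs. As in Whittle's relaxation, the crew limits the average workload. A machine is maintained when its index reaches the lowest common level that the crew can sustain.

Suppose that each intervention removes a random fraction of the wear, with mean at least $\gamma$. In long-run average cost, this policy is within a factor $(1+\gamma)^2/(4\gamma)$ of the optimum for every fleet, and the factor is sharp. With discounting, the same sharp factor holds when there are no fixed costs, and $1/(\gamma(2-\gamma))$ holds in general. If the remaining fraction has a non-increasing density, the sharp long-run average loss lies between 2.1% and 2.2%. For truncated exponential repair laws the long-run average factor is at most $16/15$. The average-cost bounds carry over to a fixed crew with a hard capacity limit, in the limit of many machines with staggered installation and a long horizon.

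## 1. Introduction

A preventive intervention seldom leaves a machine as good as new. The wear that remains depends on the technician, on the parts and on faults that go unnoticed. Its distribution, which we call the *repair law*, is hard to estimate, because each machine is maintained only occasionally. A manager may therefore be tempted to rank machines as if every intervention were perfect.

Ruiz-Hernández, Pinar-Pérez and Delgado-Gómez [14] call this the *myopic* policy, and they propose an index that takes the repair law into account. Their final experiment (Section 6.4, Table 7) has a surprising outcome. In all twelve configurations the costs of the two policies differ by less than 0.6%, and in two of them the myopic policy is cheaper. The experiment leaves open how much knowledge of the repair laws can be worth.

In this article we answer that question for machines with continuous wear and convex operating costs. Imperfection itself can be arbitrarily expensive in this model. Nevertheless, *ignoring* it costs little, as Table 1 shows. The bounds depend neither on the number of machines, nor on the crew, nor on the cost functions, and every machine may have its own repair law.

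| Wear left by an intervention | Criterion | Myopic cost / optimal cost |
|---|---|---|
| Random fraction with mean at most $1-\gamma$ | average, or discounted without fixed costs | $\le(1+\gamma)^2/(4\gamma)$, sharp |
| Random fraction with mean at most $1-\gamma$ | discounted | $\le 1/(\gamma(2-\gamma))$ |
| Random fraction with non-increasing density | average | $\le\rho^*\in(1.021,1.022)$, sharp |
| Truncated exponential | average | $\le 16/15$ |

*Table 1: Guarantees under a constraint on the average workload.*

For instance, if interventions remove 80% of the wear on average, the long-run loss is at most 1.25%. We also show that the continuous, undiscounted form of the index of [14] can lose 12.5% in each of the last two classes. In these classes its worst case is thus worse than that of the index it was meant to correct.

## 2. Literature Review

Barlow and Hunter [2] determine the best interval between perfect overhauls of a machine whose failures are minimally repaired. Malik [10] lets an intervention remove only a proportion of the age. Brown and Proschan [3] consider repairs that are either perfect or ineffective, and Kijima [8] allows a random proportion. Pham and Wang [12] survey this literature, which mostly optimises a policy for a given repair law.

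For several machines, Glazebrook et al. [4, 5] compute Whittle's index [17] under perfect interventions. Akbarzadeh and Mahajan [1] establish indexability whenever the outcome of an intervention does not depend on the current state. Ruiz-Hernández et al. [14] let it depend on that state. Niño-Mora [11] reviews the field, including the interpretation of an index as a marginal cost per unit of work, which we use. Weber and Weiss [16] prove asymptotic optimality of the index policy under a stability hypothesis. Hong et al. [6] and Zhang et al. [18] approach the relaxed optimum in large systems with other policies. All these results concern policies computed from the correct model.

Regarding incorrect models, Sinha and Mahajan [15] bound the loss of an index policy in terms of the distance between the true and the assumed model. Killian et al. [9] compute robust policies by reinforcement learning. The closest antecedent of our bounds is the insensitivity of the economic order quantity, exploited by Roundy [13] and extended by Zheng [19]. For one machine with a linear cost and proportional repairs, our undiscounted problem reduces to that classical calculation. The constant $(1+\gamma)^2/(4\gamma)$ is the one in Kantorovich's inequality [7]. To our knowledge, no earlier result bounds the relative loss of the perfect-repair index uniformly over fleets, convex costs and repair laws.

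The problem is formulated in Section 3. Section 4 reduces it to two inequalities for a single machine, and Section 5 derives the bounds. Section 6 treats fixed crews, the index of [14] and the discrete model. Section 7 concludes.

## 3. The Multi-Machine Maintenance Problem and the Myopic Policy

A manager looks after a finite set $M$ of machines, all initially new, and observes their wear. Each machine wears at a constant speed, and its running cost increases with its wear. This cost may include the expected cost of minimally repaired failures. An intervention has a fixed cost and removes a random part of the wear. This is a continuous counterpart of the pure deterioration problem of [14].

### 3.1 Mathematical Formulation

We measure the wear $x\ge0$ of each machine in units that make its speed equal to one. Machine $m$ incurs cost at rate $K_m(x)$, and each intervention costs $a_m\ge0$.

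**Assumption 1.** Each $K_m$ is non-negative, non-decreasing, convex and not constant.

An intervention at wear $x$ is instantaneous and leaves wear $Y_x\in[0,x]$, drawn from the machine's repair law independently of the past. Interventions may be repeated at the same instant. We consider two families of laws.

**Definition 1 (Repair Laws).** A law is *proportional* if $Y_x=Ax$, where $A\in[0,1]$ has a fixed distribution with $EA<1$. It is *truncated exponential* if, for some $\nu>0$, the density of $Y_x$ is proportional to $e^{-\nu y}$ on $[0,x]$.

The first family is Kijima's second model and contains that of Brown and Proschan. The second is the continuous form of the law used in the experiments of [14].

Fix a discount rate $\alpha\ge0$. If $\alpha>0$, the *cost* of a policy is $\alpha$ times its expected discounted cost, and its *workload* is $\alpha$ times its expected discounted number of interventions. If $\alpha=0$, they are the upper limits of the corresponding expected averages per unit time. For a capacity $R>0$, let

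$$V^*=\inf\{\text{cost of }\pi:\ \text{workload of }\pi\le R\}. \tag{1}$$

The infimum is over all non-anticipating policies that make finitely many interventions, in expectation, in bounded time. These policies may use the repair laws. Problem (1) is Whittle's relaxation of the problem with $R$ repairmen.

Put $\tau(x)=\int_0^xe^{\alpha y}dy$ and

$$I_m(x)=\int_0^x\tau(y)e^{-\alpha y}\,dK_m(y).$$

As recalled in Section 4.1, $I_m(x)-a_m$ is the Whittle index under perfect interventions.

**Definition 2 (Myopic Policy).** For $W\ge0$, let $\theta_m(W)=\max\{x:I_m(x)-a_m\le W\}$. The *myopic policy* maintains machine $m$ whenever its wear is at least $\theta_m(W)$, where $W\ge0$ is the least level at which the workload does not exceed $R$. Its cost is denoted by $V^{\rm my}$.

**Comment.** The indices contain no information about the repair laws. These affect the policy only through the single number $W$, which can be set by watching the workload of the crew. This level plays the role of the cut-off of the rule that always serves the largest indices. We make no claim about the dynamics of that priority rule. Section 6.1 gives a rule that realises the myopic policy with a fixed crew.

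## 4. Indices and Loss Analysis

We isolate one machine and drop the subscript $m$.

### 4.1 Cost of a threshold policy

Define

$$\Phi(x)=\int_0^xe^{\alpha(x-y)}K(y)\,dy,\qquad G(x)=\frac{\Phi'(x)}{\tau'(x)}=K(0)+\int_0^xe^{-\alpha y}dK(y),$$

$$T(x)=\tau(x)-E\,\tau(Y_x),\qquad J(x)=\Phi(x)-E\,\Phi(Y_x),\qquad n=\frac1T,\qquad c=\frac JT .$$

When $\alpha=0$, $T(x)$ and $J(x)$ are the mean length and the mean operating cost of a cycle under threshold $x$. For both families of laws, $T$ and $J$ are continuously differentiable on $(0,\infty)$, $T'>0$, and $T$ increases from $0$ to $\infty$.

**Lemma 1.** *The threshold $\theta>0$ has operating cost $c(\theta)$ and workload $n(\theta)$. Moreover, for every $\mu\ge0$,*

$$V^*\ge L(\mu):=\sum_{m\in M}\inf_{s>0}\big[c_m(s)+(a_m+\mu)\,n_m(s)\big]-\mu R .$$

**Proof.** For a constant $g$, the function $h=g\tau-\Phi$ satisfies $h(0)=0$ and $h'-\alpha h=g-K$. An intervention at $x$ lowers $h$ by $gT(x)-J(x)$ on average. Hence, for any policy, with wear process $X$ and interventions at times $t_j$ and wear levels $x_j$,

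$$E\Big[\int_0^te^{-\alpha u}K(X_u)du+\sum_{t_j\le t}e^{-\alpha t_j}\big(gT(x_j)-J(x_j)\big)\Big]=g\int_0^te^{-\alpha u}du-e^{-\alpha t}Eh(X_t). \tag{2}$$

For the threshold $\theta$, take $g=c(\theta)+\lambda n(\theta)$. Then $gT(x_j)-J(x_j)=\lambda$, and $h(X_t)$ is bounded. The choices $\lambda=0$ and $\lambda=1$ give the first claim.

For the second, take $\lambda=a+\mu$ and $g=\inf_s[c(s)+\lambda n(s)]$, so that $gT-J\le\lambda$ everywhere. Since $J\le G(\infty)T$ and $T\to\infty$, we have $g\le G(\infty)$. Therefore $h(x)=\int_0^x(g-G)\,d\tau$ is bounded above if $\alpha=0$, and $h^+(x)=o(e^{\alpha x})$ if $\alpha>0$. As $X_t\le t$, equation (2) shows that the operating cost plus $\lambda$ per intervention is at least $g$. When $\alpha=0$ this holds even for the lower limit of the averages. Sum over the machines and use the workload constraint. **q.e.d.**

The marginal operating cost of saving one intervention is

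$$\tilde I(x)=-\frac{c'(x)}{n'(x)}=\frac{T(x)J'(x)}{T'(x)}-J(x). \tag{3}$$

For perfect interventions, $\tilde I=\tau G-\Phi=I$. The threshold $x$ is then optimal for the charge $I(x)-a$, which identifies the myopic index.

The function $I$ is continuous, vanishes while $K$ is constant, and then increases strictly to infinity. So the workload $\sum_mn_m(\theta_m(W))$, which may be infinite at $W=0$, decreases continuously and strictly to zero. The level in Definition 2 therefore exists, all its thresholds $\theta_m$ are positive, and

$$W\Big(R-\sum_mn_m(\theta_m)\Big)=0. \tag{4}$$

### 4.2 Gain from moving a threshold

Fix a threshold $\theta>0$ and write $\lambda=I(\theta)$. If interventions are priced at $t\lambda$, the gain from replacing $\theta$ by $s$ is

$$D_t(s)=c(\theta)-c(s)+t\lambda\,[n(\theta)-n(s)].$$

For fixed $\theta$ and $s$, this gain is *linear in the cost function $K$*, because $\lambda$ is. We may therefore restrict attention to the *hinge costs* $K(x)=(x-z)^+$.

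**Proposition 1.** *Let $\kappa>0$ and $0\le\delta<1$. Suppose that the repair law of every machine satisfies*

$$D_\kappa(s)\le\delta\,c(\theta), \tag{5}$$

$$D_1(s)\le\delta\,[c(\theta)+\lambda n(\theta)] \tag{6}$$

*for all hinge costs and all $\theta,s>z\ge0$. Then $(1-\delta)V^{\rm my}\le L(\kappa W)\le V^*$. Condition (6) is not needed if all $a_m=0$.*

**Proof.** If $s\le z<\theta$, then $c(s)=c(z)=0$ and $n(s)\ge n(z)$. So $D_t(s)\le D_t(z)$, and both inequalities hold by continuity. If $z\ge\theta$, or if $K$ is constant, then $\lambda=0$ and $D_t\le0$. Every $K$ in Assumption 1 equals $K(0)+\int(x-z)^+\sigma(dz)$ for a positive measure $\sigma$ on $[0,\infty)$. By linearity, (5) and (6) hold for each machine's own cost and all $\theta,s>0$.

Take $\theta$ to be the myopic threshold, so that $\lambda=a+W$. Add (6) and (5) with weights $a/\lambda$ and $W/\lambda$, or use (5) alone if $a=0$. This gives, for every $s$,

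$$c(s)+(a+\kappa W)n(s)\ \ge\ (1-\delta)\,[c(\theta)+a\,n(\theta)]+\kappa W n(\theta).$$

Sum over the machines, and apply (4) and Lemma 1. **q.e.d.**

The next lemma converts an error in the index into a loss of second order.

**Lemma 2.** *Let $K(x)=(x-z)^+$ and $0<r\le1$. Suppose that on $(z,\infty)$*

$$rI\le\tilde I\le I\qquad\text{and}\qquad c/I^2\ \text{is non-increasing}. \tag{7}$$

*Then the following hold for all $\theta,s>z$.*

*a) For $r\le t\le1$, $D_t(s)\le(1-t)^2c(\theta)$ if $s\le\theta$, and $D_t(s)\le(t/r-1)^2c(\theta)$ if $s\ge\theta$. In particular, (5) holds with*

$$\kappa=\frac{2r}{1+r},\qquad\delta=\Big(\frac{1-r}{1+r}\Big)^2. \tag{8}$$

*b) Inequality (6) holds with $\delta=(1-r)^2$.*

*c) If $\alpha=0$ and $T(x)/x^{4/3}$ is non-increasing, then (6) holds with the $\delta$ in (8).*

**Proof.** Write $c_0=c(\theta)$, $n_0=n(\theta)$, $w(x)=\sqrt{c(x)/c_0}$ and $v=w(s)$. By (3), $c$ is increasing and

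$$D_t(s)=\int_\theta^s\Big(\frac{t\lambda}{\tilde I}-1\Big)dc,\qquad dc=2c_0w\,dw .$$

By (7), $\tilde I\le I\le\lambda w$ to the left of $\theta$, and $\tilde I\ge rI\ge r\lambda w$ to the right. Hence

$$D_t(s)\le2c_0\int_v^1(w-t)\,dw\quad(s\le\theta),\qquad D_t(s)\le2c_0\int_1^v\Big(\frac tr-w\Big)dw\quad(s\ge\theta). \tag{9}$$

Maximising over $v$ proves a). It also shows that $D_1(s)\le0$ for $s\le\theta$, so assume from now on that $s\ge\theta$.

For b), inequality (9) gives

$$D_1(s)+c(s)\le c_0\Big(1+\frac{2(v-1)}r\Big)\le\frac{c_0v^2}{r(2-r)}=\frac{c(s)}{r(2-r)},$$

where the middle step is $(v-2+r)^2\ge0$. Adding $\lambda n(s)$ yields $r(2-r)(c_0+\lambda n_0)\le c(s)+\lambda n(s)$, which is b).

For c), we have $I(x)=(x^2-z^2)/2$. Thus $I(x)/\lambda\ge(x/\theta)^2\ge(n_0/n(x))^{3/2}$ for $x\ge\theta$. With $u=n/n_0$,

$$D_1(s)=\int_\theta^s(\lambda-\tilde I)(-dn)\le\lambda n_0\int_{r^{2/3}}^1(1-ru^{-3/2})\,du=\lambda n_0\,(1+2r-3r^{2/3}).$$

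Putting $y=r^{1/3}$, one checks that

$$(1-r)^2-(1+2r)(1+2r-3r^{2/3})=3y^2(1-y)^3(1+y)\ge0 .$$

So $(1+2r)D_1(s)\le(1-r)^2\lambda n_0$. Part a) gives $r^2D_1(s)\le(1-r)^2c_0$. The sum of these two inequalities is c). **q.e.d.**

## 5. Closed-form bounds on the loss

### 5.1 Proportional repair laws

**Lemma 3.** *For every $\alpha\ge0$, a proportional law satisfies (7) with $r=1-EA$.*

**Proof.** If $\alpha=0$, formula (3) becomes $\tilde I(x)=I(x)-E\,I(Ax)$. Since $I$ is convex and $I(0)=0$, we have $0\le I(Ax)\le A\,I(x)$. This gives the first part of (7).

If $\alpha>0$, rescale so that $\alpha=1$. Fix $x>z$, and put $Y=Ax$ and $b=T(x)/T'(x)$. Here $T=e^x-Ee^Y$ and $T'=e^x-E[Ae^Y]$. Convexity of the exponential gives

$$(1-A)e^{Y}+Ae^{Y-x}\ge1. \tag{10}$$

Taking expectations yields $T'-T\ge e^{-x}T'$, that is, $b\le1-e^{-x}$. Using (10) again,

$$1\le(1-bA)e^Y\le e^Y. \tag{11}$$

Next,

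$$J'=G(x)T'+E\big[Ae^Y(G(x)-G(Y))\big],\qquad TG(x)-J=E\int_Y^x(e^y-e^Y)\,dG(y).$$

Since $dI(y)=(e^y-1)\,dG(y)$, substitution in (3) gives

$$\tilde I(x)=\int_z^x\omega(y)\,dI(y),\qquad\omega(y)=E\Big[\mathbf 1_{\{Y<y\}}\Big(1-\frac{(1-bA)e^Y-1}{e^y-1}\Big)\Big].$$

By (11), $\omega$ is non-decreasing with values in $[0,1]$. The ratio $\tilde I(x)/I(x)$ is the average of $\omega$ over $(z,x)$ with weight $1-e^{-y}$. It is therefore at most one, and it is smallest when $z=0$. In that case $\Phi(x)=e^x-1-x$ and $J=T-rx$, so

$$\tilde I(x)=r(x-b)\ge r(x-1+e^{-x})=rI(x).$$

For the second part of (7), let $\alpha\ge0$ be arbitrary. The definitions of $J$ and $T$ give

$$\frac{c(x)}{(x-z)^2}=\int_0^1u\,e^{-\alpha y}\Big(\alpha+E\Big[\frac{e^{\alpha Ax}}{T(x)}\mathbf 1_{\{A\le y/x\}}\Big]\Big)du,\qquad y=z+u(x-z).$$

As $x$ grows, $y$ increases and $y/x$ does not. The ratio $e^{\alpha Ax}/T(x)$ decreases, because $e^{-\alpha x}T(x)$ increases. So $c(x)/(x-z)^2$ is non-increasing. Finally, $I(x)/(x-z)$ is non-decreasing, since $I$ is convex. **q.e.d.**

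**Theorem 1 (Proportional Repairs).** *Suppose that Assumption 1 holds and that every machine has a proportional law with $EA_m\le1-\gamma$, where $0<\gamma\le1$.*

*a) If $\alpha=0$, or if all $a_m=0$, then*

$$V^{\rm my}\le\frac{(1+\gamma)^2}{4\gamma}\,V^*.$$

*b) For all discount rates and fixed costs, $V^{\rm my}\le V^*/(\gamma(2-\gamma))$.*

*c) For every $\alpha\ge0$, the constant in a) is the best possible. No rule that gives equal thresholds to machines with equal costs has a smaller one.*

**Proof.** By Lemma 3, condition (7) holds with $r=\gamma$. If $\alpha=0$, then $T$ is linear. Parts a) and b) thus follow from Lemma 2 and Proposition 1.

For c), it suffices by continuity to take $\gamma$ rational. Let all machines have $K(x)=(x-1)^+$ and $a=0$. Take $k$ machines with perfect interventions, and $\gamma k$ machines whose interventions are perfect with probability $\gamma$ and otherwise have no effect.

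Describe a threshold $s>1$ by $u=1-\tau(1)/\tau(s)$. The two kinds of machine have workloads $(1-u)/\tau(1)$ and $(1-u)/(\gamma\tau(1))$. They have the same operating cost, which is asymptotic to a constant multiple of $u^2$ as $u\to0$.

Let $R$ be the total workload at a small common value of $u$. This is the myopic solution, and it is the cheapest feasible common threshold. Now assign $\kappa u$ to the first kind and $\kappa u/\gamma$ to the second, where $\kappa=2\gamma/(1+\gamma)$. The workload is unchanged. The cost is multiplied by a factor tending to $\kappa^2/\gamma=4\gamma/(1+\gamma)^2$. **q.e.d.**

### 5.2 When large errors are less likely than small ones

Assumption 5 of [14] makes larger residual wear less probable than smaller residual wear. For a proportional law, this means that $A$ has a non-increasing density, possibly with an atom at zero. Then $P(A\le u)\ge u$ on $[0,1]$, which implies the following weaker condition.

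**Assumption 2.** $E\,\psi(A)\le\int_0^1\psi(u)\,du$ for every non-decreasing convex function $\psi$.

This assumption also covers every constant $A\le1/2$. It implies $EA\le1/2$, so Theorem 1 gives the factor $9/8$. The true worst case is much smaller. Define

$$g_z(s)=\frac{1-z^2}{s}+\frac{2s}3-z+\frac{z^3}{3s^2},\qquad\rho^*=\sup_{0\le z<1\le s}\frac{g_z(1)}{g_z(s)} .$$

**Theorem 2 (Non-increasing Densities).** *Let $\alpha=0$, let Assumption 1 hold, and let every machine have a proportional law satisfying Assumption 2. Then $V^{\rm my}\le\rho^*V^*$. The constant is the best possible, and $1.021<\rho^*<1.022$.*

**Proof.** We verify Proposition 1 with $\kappa=6/7$ and $\delta=1-1/\rho^*$. The choice $z=0.07$, $s=1.22$ gives $\rho^*>1.021>49/48$, so $\delta>1/49$.

By scaling we may take $\theta=1$. Then $\lambda=(1-z^2)/2$ and $\Phi(x)=((x-z)^+)^2/2$. Put

$$d_t(s)=T(1)D_t(s)=J(1)-\frac{J(s)}s+t\lambda\Big(1-\frac1s\Big).$$

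It suffices to show that

$$d_{6/7}(s)\le J(1)/49\qquad\text{and}\qquad d_1(s)\le\delta\,(J(1)+\lambda). \tag{12}$$

*i) Higher thresholds, $s\ge1$.* In each inequality of (12), the repair law enters the left side minus the right side only through

$$E\big[\Phi(As)/s-(1-\eta)\Phi(A)\big],$$

with $\eta=1/49$ or $\eta=\delta$. The derivative of the integrand in $A$ is $(As-z)^+-(1-\eta)(A-z)^+$, which is non-negative and non-decreasing. By Assumption 2, we may therefore take $A$ uniform. Then

$$\frac{J(s)}s=\frac s3-\frac z2+\frac{z^3}{6s^2},\qquad3J(1)=(1-z)^2\Big(1+\frac z2\Big),\qquad\frac{J(s)+\lambda}s=\frac{g_z(s)}2 .$$

The second inequality in (12) now follows from the definition of $\rho^*$.

For the first, put $q=3t\lambda+z^3$ and use $1-s^{-2}\le2(1-1/s)$. This gives

$$3d_t(s)\le q(1-1/s)-(s-1)\le\big((\sqrt q-1)^+\big)^2. \tag{13}$$

For $t=6/7$ we have $q-1=(1-z)p/7$, where $p=2+2z-7z^2$. It is thus enough to prove

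$$p\le(1+\sqrt q)\sqrt{1+z/2}\qquad\text{when }q>1 .$$

This is clear if $p\le2$. Otherwise $z<2/7$ and $q>59/49$, so the right side exceeds $2.09\,(1+z/5)$. The difference $2.09\,(1+z/5)-p=7z^2-1.582z+0.09$ is positive, since its discriminant is negative.

*ii) Lower thresholds, $z<s\le1$.* Lemmas 2 and 3 give $d_1(s)\le0$. Put $u=(1-s)/(1-z)$. Then $1-u\le s$ and $(As-z)^+\le(1-u)(A-z)^+$. Hence $\Phi(As)/s\le(1-u)\Phi(A)$, and

$$d_{6/7}(s)\le d^0-u\,E\Phi(A),$$

where $d^0$ is the value of $d_{6/7}(s)$ for perfect interventions.

Lemma 2a) gives $d^0\le\Phi(1)/49$. If $u\ge1/49$, this proves (12), because $J(1)=\Phi(1)-E\Phi(A)$. If $u<1/49$, then $u/s<1/48$, and

$$d^0=\int_s^1\frac{I(x)-6\lambda/7}{x^2}\,dx\le\frac{\lambda(1-s)}{7s}=\Phi(1)\frac{(1+z)u}{7s}\le\frac{\Phi(1)}{168}\le\frac{J(1)}{84}.$$

The last step uses $E\Phi(A)\le\Phi(1)\,EA\le\Phi(1)/2$.

*iii) The constant.* Consider a single machine with uniform $A$, cost $(x-z)^+$, $a=(1-z^2)/2$ and $R\ge2$. Its myopic cost is $g_z(1)$, while the feasible threshold $s\ge1$ costs $g_z(s)$. So $\rho^*$ cannot be lowered.

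To bound $\rho^*$, take $t=1$ in (13). Then $q-1=(1-z)^2(1+2z)/2\le1/2$, and therefore

$$(\sqrt q-1)^2=\frac{\sqrt q-1}{\sqrt q+1}\,(q-1)\le(5-2\sqrt6)(q-1).$$

Also $3(J(1)+\lambda)=(1-z)(5+2z-z^2)/2$. It follows that

$$\delta\le(5-2\sqrt6)\sup_{0\le z<1}\frac{1+z-2z^2}{5+2z-z^2}\le0.21\,(5-2\sqrt6)<0.0213,$$

because $1.79z^2-0.58z+0.05>0$. Hence $\rho^*<1.022$. **q.e.d.**

**Comment.** The theorem does not say that imperfection is cheap. For one machine with $K(x)=x^d$, $d\ge1$ and $a=0$, replacing perfect interventions by a uniform $A$ multiplies the cost at full workload by $2^{d+1}(d+1)/(d+2)$. This factor is already 6 for a quadratic cost. The theorem says that better scheduling can recover at most about 2% of the resulting cost.

### 5.3 Truncated exponential repair laws

For these laws, the distribution of the fraction removed depends on the wear.

**Theorem 3 (Truncated Exponential Repairs).** *Let $\alpha=0$, let Assumption 1 hold, and let every machine have a truncated exponential law, with arbitrary parameters $\nu_m>0$. Then $V^{\rm my}\le\frac{16}{15}V^*$.*

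**Proof.** We verify the hypotheses of Lemma 2c) with $r=3/5$. Proposition 1 then applies with $\delta=1/16$.

By scaling, take $\nu=1$. Put $\Pi(x)=1-e^{-x}$ and $\Psi(x)=\int_0^x\Pi=x-\Pi(x)$. Direct calculation gives

$$T=\frac\Psi\Pi,\qquad T'=\frac{1-(1+x)e^{-x}}{\Pi^2},\qquad\tilde I=\frac{TK-J}{T'}=\frac1{\Pi T'}\int_z^x\Psi(y)\,dy,$$

$$\frac{c(x)}{(x-z)^2}=\int_0^1u\,\frac{\Pi(z+u(x-z))}{\Psi(x)}\,du .$$

By concavity of $\Pi$, the ratio $\Pi(z+u(x-z))/x$ is non-increasing. The ratio $\Psi(x)/x$ is non-decreasing. This gives the second part of (7).

Since $I=\int_z^xy\,dy$ and $\Psi(y)/y$ is non-decreasing,

$$\frac{2\int_0^x\Psi}{x^2\,\Pi T'}\le\frac{\tilde I}I\le\frac T{xT'} .$$

The right side is at most one. Indeed, $Y_x/x$ has density proportional to $e^{-xu}$ on $[0,1]$, so $T(x)/x$ is non-decreasing.

It remains to show that the left side is at least $3/5$ and that $xT'/T\le4/3$. After clearing denominators, these two claims become

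$$(2x^2-10x+10)e^{2x}+(3x^3-2x^2+10x-20)e^x+10\ge0,$$

$$(x-4)e^{2x}+(3x^2-x+8)e^x-4\ge0 .$$

Both functions vanish at zero. For $k\ge1$, their $k$th derivatives at zero are

$$2^{k-1}(k^2-11k+20)+(3k^3-11k^2+18k-20)\quad\text{and}\quad2^{k-1}(k-8)+(3k^2-4k+8).$$

For $k=1,\dots,8$, these equal $0,0,0,4,10,20,84,444$ and $0,0,3,8,15,28,63,168$. For $k\ge9$ every bracket is positive. Both power series therefore have non-negative coefficients. **q.e.d.**

## 6. Performance Assessment

### 6.1 Large systems with a fixed crew

Let $\alpha=0$, and let $R$ be a fixed integer, possibly one. For an integer horizon $H$ and a multiple $N$ of $R$, consider $N$ copies of every machine. The copies are installed new at independent times, uniform on $[0,\sqrt H]$. Each of the $R$ repairmen performs one intervention at a time. An intervention lasts $1/N$, during which the copy neither wears nor incurs operating cost.

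Let $v(\pi)$ be the expected cost of policy $\pi$ on $[0,H]$, divided by $NH$. Let $v^*$ be its infimum over all policies, which may use the repair laws.

For a level $W'$, the *appointment policy* $\pi_{W'}$ uses the thresholds $\theta=\theta_m(W')$ as follows.

i) Each repairman is assigned $N/R$ copies of every machine and serves those that are due in order of their due times.

ii) A copy is first due $\theta$ time units after its installation.

iii) If an intervention leaves the observed fraction $A$ of the wear, the next due time is the previous due time plus $\theta(1-A)+1/N$. We set $A=0$ if the wear was zero.

These rules do not use the repair laws. As in [6], the analysis compares the system with independent unconstrained copies.

**Theorem 4 (Fixed Crews).** *Consider a fleet as in Theorem 1a) with $\alpha=0$, Theorem 2 or Theorem 3, and let $\rho$ be the corresponding constant. For every $\varepsilon>0$ and every level $W'>W$ sufficiently close to $W$,*

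$$\limsup_{H\to\infty}\ \limsup_{N\to\infty}\ \big[v(\pi_{W'})-\rho\,v^*\big]\le\varepsilon .$$

**Proof.** *i) Lower bound.* Apply (2) to each copy over its operating time, with $g$ as in the second part of Lemma 1. The crew starts at most $R(NH+1)$ interventions, which occupy a total time of at most $R(H+1)$. Since $h$ is bounded above, $\liminf_H\liminf_Nv^*\ge L(\mu)$ for every $\mu\ge0$. The proofs of Theorems 1–3 give $\rho L(\kappa W)\ge V^{\rm my}$.

By continuity in $W'$, it now suffices to bound the limit of $v(\pi_{W'})$ by $\sum_m[c_m(\theta_m)+a_mn_m(\theta_m)]$, where $\theta_m=\theta_m(W')$. Note that $\sum_mn_m(\theta_m)<R$. We consider one repairman.

*ii) Ideal due times.* Define *ideal* due times by giving each copy independent fractions distributed as $Y_\theta/\theta$. By Wald's identity, their expected number in a window of length $\sqrt H$ is at most $(\sqrt H+\theta+1)\,n(\theta)$, whatever the installation time. Averaging over that time, their expected number in an interval $S$ is at most

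$$|S|\,n(\theta)\big(1+(\theta+1)/\sqrt H\big).$$

For large $H$, the expected ideal work falling due in $S$ is therefore at most $|S|$.

Let $\Delta$ be the supremum, over intervals $S\subset[0,H]$, of the ideal work due in $S$ minus $|S|$. The copies are independent and their counts have bounded second moments. The work in each cell of a fixed grid thus has variance $O(1/N)$. Letting $N\to\infty$ and then refining the grid shows that $E\Delta\to0$.

*iii) Real wear.* Let $x_j$ be the wear of a copy at its $j$th intervention, $\ell_j$ the delay of that intervention and $A_j$ the fraction left. The quantities $u_j=x_j-\theta-\ell_j$ satisfy

$$u_1=0,\qquad u_{j+1}=A_ju_j-(1-A_j)\ell_j .$$

Hence $-\max_{i<j}\ell_i\le u_j\le0$, and $|x_j-\theta|\le\max_{i\le j}\ell_i$.

For both families, the law of the fraction at wear $x$ is within $B_1|x-\theta|$ of its law at $\theta$ in total variation, for some constant $B_1$. Couple each real fraction maximally with its ideal counterpart, until the two first differ for that copy. Given the past, each ideal fraction has its prescribed law, so the ideal fractions remain independent.

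*iv) Real delays.* The conditional mean of $1-A_j$ is bounded away from zero. So, after a mismatch, a copy has on average at most $B_2$ further due times in $[0,H]$, where $B_2$ does not depend on $N$.

Let $\bar\ell_k$ be the largest delay among the repairman's first $k$ interventions due by $H$. Service is in order of due times. Hence $\bar\ell_k$ is at most $\Delta$ plus $1/N$ times the number of these interventions that follow a mismatch of their own copy. Therefore

$$E\bar\ell_k\le E\Delta+\frac{B_1B_2}N\sum_{i<k}E\bar\ell_i .$$

By the discrete Gronwall inequality, $\bar\ell=\bar\ell_{N(H+2)}$ satisfies $E\bar\ell\to0$.

*v) Costs.* For fixed $H$ the normalised cost is bounded, so the event $\{\bar\ell\ge1\}$ is negligible. Outside it, fewer than $N(H+2)$ interventions are due by $H$, and wear stays below $\theta+1$. The cost of a copy is then at most

$$\sum_j\big[a+\Phi(x_j)-\Phi(A_jx_j)\big]+\Phi(\theta+1).$$

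In expectation, only $o(N)$ of all these interventions coincide with or follow a mismatch. Each of the other terms is within $O(\bar\ell)$ of its ideal value. By Wald's identity, the average expected cost of the copies of a machine is at most

$$(a+J(\theta))(H+\theta+1)\,n(\theta)+\Phi(\theta+1)+o(1).$$

Divide by $H$ and sum over the machines. **q.e.d.**

### 6.2 An index that accounts for imperfections

For continuous wear and $\alpha=0$, the pure deterioration index in Corollary 2 of [14] takes the form $T(x)K(x)-J(x)-a$. This is what (3) would give, after subtracting $a$, if postponing an intervention did not change the distribution of its outcome. The simplification can cost more than ignoring imperfection altogether.

**Proposition 2.** *Suppose that this index replaces the myopic one in Definition 2. Then the worst-case ratio of its cost to $V^*$ is at least $9/8$, both in the class of Theorem 2 and in that of Theorem 3.*

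**Proof.** Take $K(x)=(x-1)^+$ and $a=0$. Use four machines with perfect interventions and one with uniform $A$. At the threshold $1+s$, to leading order as $s\to0$:

- a perfect machine has cost $s^2/2$, workload $1-s$ and index $s$;
- the uniform machine has cost $s^2$, workload $2-2s$ and index $s/2$.

At a small level $w$, the fleet thus has cost $6w^2$ and workload $6-8w$, to leading order. A common threshold with the same workload has $s\sim4w/3$ and cost asymptotic to $16w^2/3$. The ratio of the two costs tends to $9/8$. Both laws satisfy Assumption 2. They are also the limits of truncated exponential laws as $\nu\to\infty$ and $\nu\to0$. **q.e.d.**

### 6.3 The discrete model

Without convexity the loss can be much larger. We quantify this for one machine in the discrete, discounted model of [14], with failures.

The states form a finite set $\{0,1,\dots\}$. Operation costs $K(x)$, including the expected failure cost. Below the top state, it raises the state by one with a constant probability $p>0$. It causes a failure, and a return to 0, with a non-decreasing probability $f_x$.

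An intervention takes one period and costs $C(x)+W$, where $W\ge0$ is the charge. Its outcome has non-increasing probabilities on $\{0,\dots,x-1\}$, and it leaves state 0 unchanged. The functions $K$ and $C$ are non-negative and non-decreasing, and the discount factor is $\beta\in(0,1)$.

**Proposition 3.** *In this $W$-charge problem, a deterministic stationary policy that is optimal for perfect interventions costs, from state 0, at most twice the optimum. The factor 2 is sharp.*

**Proof.** Let $V_0$ be the optimal value for perfect interventions, and let $y$ minimise it. If intervention is optimal at $y$, then $V_0(y)\ge C(0)+W+\beta V_0(0)\ge V_0(0)$. Otherwise $V_0(y)\ge K(y)/(1-\beta)$, and operating from 0 until $y$ is reached again shows that $V_0(0)\le V_0(y)$. So $V_0$ is smallest at 0. By the optimality equations, it is then a lower bound for the optimal value under imperfect interventions.

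Let $\theta$ be the lowest state in which the policy intervenes. If there is none, or if $\theta=0$, nothing is lost. Otherwise, let $\sigma_y$ be the expected discount factor accumulated in passing from $y$ to $y+1$ under operation. Then

$$\sigma_y=\frac{\beta p}{1-\beta+\beta p+\beta f_y(1-\sigma_0\cdots\sigma_{y-1})}$$

is non-increasing in $y$. Hence $b_y=\sigma_y\cdots\sigma_{\theta-1}$ is convex in $y$, and

$$1-\beta b_y\ge(1-y/\theta)(1-\beta b_0).$$

The outcome $Y$ of an intervention at $\theta$ satisfies $EY\le\theta/2$.

Let $Q_y$ be the discounted cost from $y$ up to and including the first intervention. A machine starting at 0 must pass through $y$, so $Q_y\le Q_0b_y/b_0$. The cost of the policy is therefore

$$Q_0+\frac{\beta b_0\,EQ_Y}{1-\beta Eb_Y}\le\frac{Q_0}{1-\beta Eb_Y}\le\frac{2Q_0}{1-\beta b_0}=2V_0(0).$$

For sharpness, take top state $\theta$, $p=1$, no failures, $K(x)=\mathbf 1_{\{x=\theta\}}$, $C+W\equiv\theta$ and uniform outcomes. As $\beta\to1$, the myopic policy intervenes only at $\theta$ and costs $2\theta/(\theta+3)$ per period. Never intervening costs 1 per period. Let $\theta\to\infty$. **q.e.d.**

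**Comment.** The constant wear rate matters. In the last example, let the machine leave state 0 with a very small probability. The myopic threshold is still $\theta$, but only one intervention in $\theta$ returns the machine to its long-lived state. The myopic policy then costs nearly $\theta$ times as much as the threshold 1.

## 7. Conclusions

For machines that wear at constant speeds and have convex operating costs, knowledge of proportional or truncated exponential repair laws has a bounded value in Whittle's relaxation. For proportional laws, the worst-case loss from ignoring them is of second order in the mean fraction of wear left behind, at every discount rate. When that fraction has a non-increasing density, the long-run loss is below 2.2% for every fleet. The long-run bounds persist with a fixed crew in the large-system limit of Section 6.1.

The results also indicate when estimating repair laws is worthwhile: when interventions remove little wear, when costs saturate, or when wear accelerates sharply. We have not determined the sharp constants for truncated exponential laws, or for discounting combined with fixed costs. The fleet bounds also do not cover failures that force a replacement, which are present in the experiments of [14].
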